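\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{question}{Question}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HS}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\VV}{\mathcal V}
\newcommand{\XX}{\mathcal X}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Alg}{\mathcal A}
\newcommand{\Blg}{\mathcal B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eCMI}{\mathrm{eCMI}_{\Dist}}
\DeclareMathOperator{\Log}{Log}

\title[Cumulative risk of proper learners for VC classes]{On the cumulative risk of proper learners for VC classes in the realizable case}
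\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the optimal number of mistakes of proper learners on an i.i.d.\ stream from an unknown realizable distribution. Every class of Vapnik--Chervonenkis (VC) dimension $d$ has a randomized proper learner that makes $O(d\log(T/d))$ expected mistakes in $T\ge 2d$ rounds. This improves the classical bound of $O(d\log^2(T/d))$ and matches the lower bound for unrestricted learners, even though proper learners must lose a logarithmic factor at each single sample size. We also construct an empirical risk minimizer that makes $O(\log T\log\log T)$ expected mistakes for fixed $d$.
\end{abstract}

\maketitle

\section{Introduction}

\citet{HLW94} analyze two ways to predict the labels of $T$ i.i.d.\ examples that are realizable by a class of VC dimension $d$. Their one-inclusion graph strategy makes $O(d\log T)$ mistakes in expectation, but it is improper. Predicting with a consistent member of the class leads to $O(d\log^2T)$ mistakes. At a single sample size, no proper learner avoids the extra logarithm in general \citep{BHMZ20}. Whether a proper learner can avoid it in the total has, to our knowledge, remained open.

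We show that it can. Our analysis is related to an observation of \citet{HDMR20}: a proper learner with $O(d)$ training errors and conditional mutual information (CMI) $O(d)$ would have risk $O(d/n)$ on $n$ examples. They conclude that no such learner exists, which refutes a conjecture of \citet{SZ20b}. We use the same implication in the forward direction. The lower bound behind their argument chooses a new distribution for each $n$, whereas a stream has only one. For a fixed distribution, we bound the evaluated CMI of a proper learner by $O(d)$ plus the decrease of a potential between sample sizes $n/5$ and $n$. These decreases telescope, so the information is $O(d)$ on average over scales, and the optimal mistake bound follows. A second construction comes close to this bound with no training errors at all.

\section{Preliminaries}

Fix a class $\HS$ of functions $\XX\to\{0,1\}$ with VC dimension $d\ge1$. Let $d^*$ be the larger of $1$ and the VC dimension of the dual class, so that $d^*<2^{d+1}$ \citep{Assouad83}. Logarithms are natural, and $\Log x=\max\{1,\log x\}$. We assume that all selections made below are measurable, which is automatic if $\XX$ is countable.

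Let $\Dist$ be a distribution on $\XX\times\{0,1\}$ and let $S_n\sim\Dist^n$. Write $R_\Dist(h)$ for the probability that $h$ errs on a draw from $\Dist$, and $\hat R_{S_n}(h)$ for the fraction of $S_n$ on which it errs. We call $\Dist$ \emph{realizable} if some $h\in\HS$ has $R_\Dist(h)=0$. A possibly randomized learner $\Alg=(\Alg_n)_{n\ge0}$ is \emph{proper} if its outputs lie in $\HS$. It is an \emph{empirical risk minimizer} (ERM) if they also minimize the empirical risk. Its \emph{cumulative risk} is
\begin{equation*}
L_T(\Alg,\Dist)=\sum_{n=0}^{T-1}\EE R_\Dist(\Alg_n(S_n)).
\end{equation*}
This is the expected number of mistakes in $T$ rounds when the learner commits to a classifier before each example arrives.

For a sequence $s=((x_i,y_i))_{i\in[n]}$, the \emph{error set} of $h$ is $e_s(h)=\{i: h(x_i)\ne y_i\}$. For $\FF\subseteq\HS$, let $\FF(s)=\{e_s(h):h\in\FF\}$. This family has VC dimension at most $d$. We write $s_I$ for the subsequence indexed by $I\subseteq[n]$. We use two facts about any family $\VV$ of subsets of an $n$-element set that has VC dimension at most $d$:
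\begin{enumerate}
\item[(F1)] $|\VV|\le(n+1)^d$ \citep{Sauer72}.
\item[(F2)] At most $d|\VV|$ unordered pairs of members of $\VV$ differ in exactly one element \citep{HLW94}.
\end{enumerate}

Following \citet{SZ20a}, let $Z=(Z_{i,j})_{i\in\{0,1\},j\in[n]}$ be an i.i.d.\ array from $\Dist$, and let $U$ be independent of $Z$ and uniform on $\{0,1\}^n$. The training sample is $S_n=(Z_{U_j,j})_{j\in[n]}$, and the other $n$ entries are \emph{held out}. The \emph{evaluated CMI} of $\Alg_n$ is
\begin{equation*}
\eCMI(\Alg_n)=I\bigl(e_Z(\Alg_n(S_n));U\mid Z\bigr).
\end{equation*}
For a set $v$ of positions of $Z$, let $a(v)$ and $b(v)$ count its training and held-out positions. For fixed $v$ and $\alpha,\beta>0$,
\begin{equation}\label{eq:sym}
\EE_U\bigl[\alpha^{a(v)}\beta^{b(v)}\bigr]\le\Bigl(\frac{\alpha+\beta}2\Bigr)^{|v|}.
\end{equation}
Indeed, the columns are independent. A column that meets $v$ once contributes $(\alpha+\beta)/2$, and one that meets it twice contributes $\alpha\beta\le((\alpha+\beta)/2)^2$. Taking $\alpha=e^{-2/3}$ and $\beta=e^{1/3}$ gives $\EE_U e^{(b(v)-2a(v))/3}\le1$. The Donsker--Varadhan inequality then gives the fast-rate bound of \citet{SZ20a}, in its evaluated form:
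\begin{equation}\label{eq:fast}
\EE R_\Dist(\Alg_n(S_n))\le2\,\EE\hat R_{S_n}(\Alg_n(S_n))+\frac{3\,\eCMI(\Alg_n)}n.
\end{equation}
The argument of \citet{HDMR20} rests on this inequality.

\section{Questions}

We phrase the gap left by \citet{HLW94} in terms of a rate function $f$.

\begin{statement}\label{st:main}
There is a constant $c$ such that every class $\HS$ of finite VC dimension $d\ge1$ has a proper learner $\Alg$ with $L_T(\Alg,\Dist)\le c\,f(d,T)$ for all $T\ge d$ and all realizable $\Dist$.
\end{statement}

Every ERM attains $f(d,T)=d\Log^2(T/d)$, and we know of no better general bound for proper learners.

\begin{question}\label{q:proper}
Is Statement~\ref{st:main} true with $f(d,T)=d\Log(T/d)$?
\end{question}

\begin{question}\label{q:erm}
Is it true with $\Alg$ an ERM and $f(d,T)=o(\log^2T)$ for each fixed $d$?
\end{question}

The rate in Question~\ref{q:proper} is the best possible, even for improper learners. We recall the standard argument. Let $\XX=[d]\times[0,1]$ carry the uniform distribution, and label it by $(i,x)\mapsto\mathbf 1\{x\ge\theta_i\}$, with $\theta$ uniform on $[0,1]^d$. Suppose that the test point lies in block $i$, along with $m$ of the $n$ training points. With probability $2/(m+2)$, no training point separates it from $\theta_i$. Given this event and the sample, the test point and $\theta_i$ are independent and uniform on a common interval, so any learner errs with probability at least $1/4$. By Jensen's inequality, the expected risk is at least $d/(2n+4d)$. Hence every learner satisfies, for some $\theta$,
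\begin{equation}\label{eq:lower}
L_T(\Alg,\Dist)\ge\frac d2\log\Bigl(1+\frac T{2d}\Bigr).
\end{equation}

In Question~\ref{q:erm}, the choice of ERM matters. Let $\HS$ consist of the empty set and the singletons of positive integers, and give the example $(i,0)$ mass $1/(i(i+1))$. Put $r=\lceil2\sqrt{n/\log n}\rceil$. For large $n$, each $i\in[r,2r)$ is unseen with probability at least $n^{-1/3}$. These events are negatively correlated and $rn^{-1/3}\to\infty$, so one of them occurs with probability tending to one. The ERM that returns the least unseen singleton therefore has risk $\Omega(\log n/n)$ for all large $n$, and cumulative risk $\Omega(\log^2T)$.

Earlier work reaches $d\log T$ under other assumptions. \citet{HKS94} do so for posterior sampling, on average over a target drawn from a known prior independently of the instances. For unknown distributions, \citet{WHGS22} construct stochastic sequential covers of log-size $O(d\log^2T)$, and \citet{WS26} reduce this to $O(d\log T)$. The elements of these covers are prediction rules that need not lie in $\HS$. \citet{HW26} obtain evaluated CMI $O(d)$ at every sample size, with an improper learner. For adversarial sequences, \citet{CM26} show that the optimal mistake bound of randomized proper learners is, in the worst case, of the order of the Littlestone dimension times $\log T$. Properness thus costs a logarithmic factor in both the PAC model and the adversarial model.

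\section{An Optimal Proper Learner}\label{sec:proper}

In this section, we answer Question~\ref{q:proper}. For $\lambda\in(0,1)$ and $\FF\subseteq\HS$, define
\begin{equation*}
W_\lambda(s,\FF)=\sum_{v\in\FF(s)}\lambda^{|v|},\qquad W_\lambda(s)=W_\lambda(s,\HS).
\end{equation*}
Each error set is counted once, however many hypotheses produce it. Given $s$, our learner $\Alg$ draws $v\in\HS(s)$ with probability $4^{-|v|}/W_{1/4}(s)$. It returns a hypothesis $h\in\HS$ with $e_s(h)=v$, chosen by any fixed rule. The learner knows neither $\Dist$ nor $T$.

The analysis uses two potentials and their difference:
\begin{equation*}
\Phi(n)=\EE\log W_{1/4}(S_n),\qquad\Psi(n)=\EE\log W_{3/4}(S_n),\qquad\Delta_n=\Psi(2n)-\Phi(n).
\end{equation*}
If $\Dist$ is realizable, then $\emptyset\in\HS(S_n)$ almost surely. Together with (F1) and $W_{1/4}(S_n)\le(5/4)^n$, this gives
\begin{equation}\label{eq:range}
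0\le\Phi(n)\le\Psi(n)\le d\log(n+1),\qquad\Phi(n)\le n/4.
\end{equation}

We first show that $\Delta_n$ controls the information, and hence the risk. Comparing a Gibbs distribution on the sample with one at a higher temperature on the supersample is a form of the localization method of \citet{Catoni07}.

\begin{lemma}\label{lem:info}
For every $\Dist$ and $n\ge1$,
\begin{equation*}
n\,\EE R_\Dist(\Alg_n(S_n))\le22\Delta_n,\quad
n\,\EE\hat R_{S_n}(\Alg_n(S_n))\le3\Delta_n,\quad
\eCMI(\Alg_n)\le8\Delta_n.
\end{equation*}
\end{lemma}

\begin{proof}
Let $V=e_Z(\Alg_n(S_n))$, $\bar a=\EE a(V)$ and $\bar b=\EE b(V)$. Then $\bar a/n$ is the expected empirical risk and $\bar b/n$ is the expected risk. Given $Z$ and $U$, the set $V$ and the error set drawn by the learner determine each other. The conditional probability of the observed value of $V$ is therefore $4^{-a(V)}/W_{1/4}(S_n)$.

Let $Q_Z(v)=(3/4)^{|v|}/W_{3/4}(Z)$ for $v\in\HS(Z)$. Since $Q_Z$ does not depend on $U$, the evaluated CMI is at most the expected relative entropy of the conditional law of $V$ with respect to $Q_Z$. Using $|V|=a(V)+b(V)$, we obtain
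\begin{equation}\label{eq:kl}
\eCMI(\Alg_n)\le\Delta_n-\bar a\log3+\bar b\log(4/3).
\end{equation}
By \eqref{eq:fast}, $\bar b\le2\bar a+3\,\eCMI(\Alg_n)$. Substituting \eqref{eq:kl},
\begin{equation*}
\bigl(1-3\log(4/3)\bigr)\,\bar b+(3\log3-2)\,\bar a\le3\Delta_n.
\end{equation*}
The two coefficients exceed $3/22$ and $1$, respectively. Thus $\bar b\le22\Delta_n$ and $\bar a\le3\Delta_n$. The last claim follows from \eqref{eq:kl}, since $1+22\log(4/3)<8$.
\end{proof}

Next we show that subsampling by a constant factor reduces a weighted count of error sets by only $O(d)$ on the logarithmic scale. The weighted use of (F2) goes back to \citet{Haussler95}.

\begin{lemma}\label{lem:thin}
Let $\VV$ be a nonempty family of subsets of $[N]$ with VC dimension at most $d$. Let $w:\VV\to(0,\infty)$ have total weight $w(\VV)$. For $I\subseteq[N]$, put
\begin{equation*}
w[I]=\sum_{u\in\{v\cap I\,:\,v\in\VV\}}\max\{w(v):v\in\VV,\ v\cap I=u\}.
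\end{equation*}
Then $w[I]$ is nondecreasing in $I$ and equals $w(\VV)$ at $I=[N]$. If $I$ is a uniformly random subset of size $m\ge1$, then
\begin{equation*}
\EE\log\frac{w(\VV)}{w[I]}\le2d\log\frac Nm.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $I$ of size $j$, and give each trace $u=v\cap I$ the weight with which it appears in $w[I]$. Deleting $i\in I$ merges each pair of traces that differ only in $i$, and discards the smaller of the two weights. This proves monotonicity. Write $w[I\setminus\{i\}]=(1-\theta_i)w[I]$. The pairs merged by $i$ are disjoint, so $\theta_i\le1/2$.

For $t>0$, apply (F2) to the traces of weight greater than $t$. Integrating over $t$ shows that the smaller weights, summed over all pairs that differ in one element, total at most $d\,w[I]$. Hence $\sum_{i\in I}\theta_i\le d$. Since $-\log(1-\theta)\le2\theta$ on $[0,1/2]$, deleting a uniformly random element lowers $\log w[I]$ by at most $2d/j$ in expectation. Summing over $j=m+1,\dots,N$ completes the proof.
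\end{proof}

Subsampling also allows us to pass from one temperature to the other.

\begin{lemma}\label{lem:cool}
For every $\Dist$ and $n\ge5$, we have $\Psi(2n)\le\Phi(\lfloor n/5\rfloor)+12d$.
\end{lemma}

\begin{proof}
Let $N=2n$ and $m=\lfloor n/5\rfloor$, so that $9\le N/m\le18$. Fix $s$ of length $N$, and let $I$ be a uniform $m$-subset of $[N]$. Put $w(v)=(3/4)^{|v|}$ on $\HS(s)$ and $W=W_{3/4}(s)$. For each trace $u$, let $v_u$ attain the maximum in $w[I]$. Writing $w(v_u)=2^{-|u|}\cdot2^{|v_u\cap I|}w(v_u)$ and applying Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
w[I]^2\le W_{1/4}(s_I)\sum_{v\in\HS(s)}4^{|v\cap I|}(9/16)^{|v|}.
\end{equation}
For each $v$,
\begin{equation*}
\EE\,4^{|v\cap I|}=\sum_{J\subseteq v}3^{|J|}\,\PP(J\subseteq I)\le(1+3m/N)^{|v|}\le(4/3)^{|v|}.
\end{equation*}
The sum in \eqref{eq:cs} therefore has mean at most $W$. Take logarithms and expectations in \eqref{eq:cs}. Lemma~\ref{lem:thin} on the left and Jensen's inequality on the right give
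\begin{equation*}
2\log W-4d\log18\le\EE\log W_{1/4}(s_I)+\log W.
\end{equation*}
Now average over $s\sim\Dist^N$, noting that $s_I\sim\Dist^m$ and $4\log18<12$.
\end{proof}

These lemmas combine to give our main theorem.

\begin{theorem}\label{thm:proper}
For every realizable $\Dist$ and every $T\ge d$,
\begin{equation}\label{eq:budget}
\sum_{5d\le n\le T}\frac{\Delta_n}n\le12d\log\frac Td.
\end{equation}
Consequently, the proper learner $\Alg$ satisfies
\begin{equation*}
L_T(\Alg,\Dist)\le5d+264\,d\log\frac Td.
\end{equation*}
\end{theorem}

\begin{proof}
If $T<5d$, the sum is empty, so assume $T\ge5d$. By Lemma~\ref{lem:cool},
\begin{equation*}
\Delta_n\le\Phi(\lfloor n/5\rfloor)-\Phi(n)+12d.
\end{equation*}
For $m\ge1$, the five integers $n$ with $\lfloor n/5\rfloor=m$ have reciprocals summing to at most $1/m$. Using \eqref{eq:range},
\begin{equation*}
\sum_{n=5d}^T\frac{\Phi(\lfloor n/5\rfloor)-\Phi(n)}n
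\le\sum_{m=d}^T\frac{\Phi(m)}m-\sum_{n=5d}^T\frac{\Phi(n)}n
=\sum_{m=d}^{5d-1}\frac{\Phi(m)}m\le d.
\end{equation*}
Also $\sum_{n=5d}^T1/n\le\log(T/d)-\log4$, and \eqref{eq:budget} follows. Finally, bound the first $5d$ terms of $L_T$ by one each, and the others by Lemma~\ref{lem:info}.
\end{proof}

Together with \eqref{eq:lower}, Theorem~\ref{thm:proper} shows that the optimal rate in Statement~\ref{st:main} is $d\Log(T/d)$.

\begin{remark}[Information at most sample sizes]\label{rem:density}
Fix a realizable $\Dist$ and $t>0$. Call $n$ \emph{bad} if one of the three quantities bounded in Lemma~\ref{lem:info} exceeds $td$. A bad $n$ has $\Delta_n>td/22$, and every $\Delta_n$ is nonnegative. By \eqref{eq:budget},
\begin{equation*}
\limsup_{T\to\infty}\frac1{\log T}\sum_{n\le T,\ n\text{ bad}}\frac1n\le\frac{264}t.
\end{equation*}
The argument of \citet{HDMR20} rules out, for some classes, a proper learner with $O(d)$ training errors and evaluated CMI $O(d)$ for all pairs $(\Dist,n)$. Our learner has both properties for every realizable $\Dist$, outside a set of sample sizes whose logarithmic density can be made arbitrarily small by enlarging the constant.
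\end{remark}

\section{A Nearly Optimal Empirical Risk Minimizer}\label{sec:erm}

The learner of Section~\ref{sec:proper} makes training errors on purpose. To answer Question~\ref{q:erm}, we use the same weighted counts to decide how probability should be spread over consistent hypotheses.

For a finite set $B\subseteq\XX\times\{0,1\}$, let $\HS_B$ be the set of $h\in\HS$ that err on every example in $B$. A \emph{packing} for a realizable sequence $s$ is a finitely supported nonnegative measure $\pi$ on $\{h\in\HS:e_s(h)=\emptyset\}$ such that
\begin{equation}\label{eq:pack}
\pi(\HS_B)\le2^{|B|}\,W_{1/4}(s,\HS_B)\qquad\text{for every finite }B.
\end{equation}
This is a sample-dependent relative of the spread condition of \citet{Talagrand10}. Let $M(s)$ be the supremum of the total masses of packings. A unit mass on one consistent hypothesis is a packing, and $B=\emptyset$ bounds the total mass, so $1\le M(s)\le W_{1/4}(s)$.

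Given a realizable $s$, the learner $\Blg$ selects a packing of mass at least $M(s)/2$, normalizes it, and returns a draw from it. On other sequences it returns any minimizer of the empirical risk. Thus $\Blg$ is an ERM, and it depends on neither $\Dist$ nor $T$.

The first lemma is the counterpart of Lemma~\ref{lem:info}. It applies \eqref{eq:sym} directly in place of \eqref{eq:fast}.

\begin{lemma}\label{lem:ermrisk}
For every realizable $\Dist$ and $n\ge1$,
\begin{equation*}
n\,\EE R_\Dist(\Blg_n(S_n))\le9\bigl(\Psi(2n)-\EE\log M(S_n)+1\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Fix $Z$ and $U$. Let $\pi$ be the selected packing, and write $b(h)=b(e_Z(h))$. For a set $J$ of held-out positions, let $B_J$ be the set of examples at those positions, so that $|B_J|\le|J|$. Every member of $\HS_{B_J}(S_n)$ is the training part of some $v\in\HS(Z)$ that contains $J$. The binomial theorem and \eqref{eq:pack} give
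\begin{align*}
\sum_h\pi(h)(9/8)^{b(h)}
&=\sum_J8^{-|J|}\pi(\HS_{B_J})
\le\sum_J4^{-|J|}\,W_{1/4}(S_n,\HS_{B_J})\\
&\le\sum_J4^{-|J|}\sum_{v\in\HS(Z),\ v\supseteq J}4^{-a(v)}
=\sum_{v\in\HS(Z)}(1/4)^{a(v)}(5/4)^{b(v)}.
\end{align*}
By \eqref{eq:sym}, the last sum has mean at most $W_{3/4}(Z)$ over $U$. Its expected logarithm is thus at most $\Psi(2n)$. By Jensen's inequality, the logarithm of the first sum is at least
\begin{equation*}
\log(M(S_n)/2)+\log(9/8)\,\EE\bigl[b(\Blg_n(S_n))\mid Z,U\bigr].
\end{equation*}
Take expectations and use $\log(9/8)>1/9$.
\end{proof}

It remains to find heavy packings. We build one from a longer sample that contains $S_n$. The learner never sees this sample, which serves only to certify that $M(S_n)$ is large.

\begin{lemma}\label{lem:witness}
Let $k,n,N$ be positive integers and put $K=4k^2d^*$. Suppose that $(N+1)^d<2^k$, $N\ge k^2n$ and $n\ge K$. Then, for every realizable $\Dist$,
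\begin{equation*}
\EE\log M(S_n)\ge\Phi(N)-4d\log(2KN/n)-3.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\Lambda=4d\log(2KN/n)$ and fix a realizable $s$ of length $N$. Let $\GG\subseteq\HS$ contain one hypothesis for each member of $\HS(s)$, and give $h\in\GG$ the weight $w(h)=4^{-|e_s(h)|}$. By (F1), the total weight $W=W_{1/4}(s)$ satisfies $1\le W\le|\GG|<2^k$. Let $I$ be a uniform $n$-subset of $[N]$.

\emph{Step 1: one subfamily.} We claim that every fixed $\FF\subseteq\GG$ satisfies
\begin{equation}\label{eq:retain}
W_{1/4}(s_I,\FF)\ge e^{-\Lambda}w(\FF)
\end{equation}
with probability at least $1-2^{-K}$. We may assume that $\FF$ is nonempty. Let $J_1,\dots,J_K$ be independent uniform subsets of $[N]$ of size $\lfloor n/K\rfloor\ge n/(2K)$. Apply Lemma~\ref{lem:thin} to $\FF(s)$ with the weights $w$. Each variable $\log(w(\FF)/w[J_i])$ is nonnegative and has mean at most $\Lambda/2$. By Markov's inequality and independence, all $K$ of them exceed $\Lambda$ with probability at most $2^{-K}$.

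Enlarge $J_1\cup\dots\cup J_K$ uniformly at random to a set of size $n$. By symmetry the result is uniform, so we may take it to be $I$. Then $w[J_i]\le w[I]\le W_{1/4}(s_I,\FF)$ for every $i$, where the second inequality uses $4^{-|v|}\le4^{-|v\cap I|}$. This proves the claim.

\emph{Step 2: all small sets $B$.} By (F1) for the dual class, there are at most $(|\GG|+1)^{d^*}\le2^{kd^*}$ sets of the form $\{h\in\GG:h(x)=1\}$. Adding their complements and $\GG$ itself gives at most $2^{3kd^*}$ sets. Each family $\GG\cap\HS_B$ with $|B|\le k$ is an intersection of $k$ of these, so there are at most $2^{3k^2d^*}$ such families. Hence \eqref{eq:retain} holds for all of them, except with probability at most $2^{-k^2d^*}\le1/k$.

\emph{Step 3: consistency.} Let $\nu=w/W$. Its entropy is $\log W+(\log4)\,\EE_{h\sim\nu}|e_s(h)|$, and is at most $k\log2$. Thus $\EE_{h\sim\nu}|e_s(h)|\le k/2$. The expected $\nu$-mass of the hypotheses that err somewhere in $I$ is therefore at most $kn/(2N)\le1/(2k)$. So the hypotheses consistent with $s_I$ have $\nu$-mass at least $1/2$, except with probability at most $1/k$.

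\emph{Step 4: the packing.} Suppose that neither exception occurs. Let $\pi$ be the restriction of $e^{-\Lambda}w$ to the members of $\GG$ that are consistent with $s_I$. If $|B|\le k$, then \eqref{eq:retain} gives
\begin{equation*}
\pi(\HS_B)\le e^{-\Lambda}w(\GG\cap\HS_B)\le W_{1/4}(s_I,\HS_B).
\end{equation*}
If $|B|>k$ and $\pi(\HS_B)>0$, then $\HS_B$ contains a consistent hypothesis. In this case $W_{1/4}(s_I,\HS_B)\ge1$, while $\pi(\HS_B)\le W<2^{|B|}$. Thus $\pi$ is a packing for $s_I$, and
\begin{equation*}
\log M(s_I)\ge\log W-\Lambda-\log2.
\end{equation*}
On the remaining event, which has probability at most $2/k$, we have $\log M(s_I)\ge0\ge\log W-k$. Therefore $\EE\log M(s_I)\ge\log W-\Lambda-3$. Averaging over $s\sim\Dist^N$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:erm}
There is a universal constant $C$ such that, for every realizable $\Dist$ and $T\ge3$, the empirical risk minimizer $\Blg$ satisfies
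\begin{equation*}
L_T(\Blg,\Dist)\le C\,d\log T\cdot\log(2dd^*\log T).
\end{equation*}
In particular, $L_T(\Blg,\Dist)=O\bigl(d\log T\,(d+\log\log T)\bigr)$.
\end{theorem}

\begin{proof}
Since $L_T\le T$, we may assume $T\ge d$. Put
\begin{equation*}
\ell=\lceil\log_2T\rceil,\qquad k=16d\ell,\qquad q=k^2,\qquad K=4k^2d^*.
\end{equation*}
Each of $d$, $\ell$ and $T$ is at most $2^\ell$, so $qT\le2^{8+5\ell}$ and $(qT)^d<2^k$. Also $\log(qK)=O(\log(2dd^*\log T))$. It suffices to show that $L_T=O(d\log T\log(qK))$.

Write $r_n=\EE R_\Dist(\Blg_n(S_n))$. Lemma~\ref{lem:ermrisk}, the bound $M\ge1$ and \eqref{eq:range} give $r_n\le9(d\log(2n+1)+1)/n$ for $n\ge1$. The terms with $n<\min\{K,T\}$ therefore contribute $O(d\log T\log K)$. If $T\le K$, we are done.

Let $K\le n<T$. Every $N\in\{qn,\dots,qn+q-1\}$ satisfies $N+1\le qT$ and $N/n\le2q$, so Lemma~\ref{lem:witness} applies to it. Average that lemma over these $q$ values, and combine the result with Lemmas~\ref{lem:cool} and~\ref{lem:ermrisk}:
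\begin{equation*}
\frac{r_n}9\le\frac{\Phi(\lfloor n/5\rfloor)}n-\sum_{N=qn}^{qn+q-1}\frac{\Phi(N)}{qn}+\frac{12d+4d\log(4qK)+4}n.
\end{equation*}
Summed over $K\le n<T$, the last term contributes $O(d\log T\log(qK))$. Since $\Phi\ge0$ and $1/(qn)\ge1/N$, the first two terms contribute at most
\begin{equation*}
\sum_{m=1}^{T-1}\frac{\Phi(m)}m-\sum_{N=qK}^{qT-1}\frac{\Phi(N)}N
\le\sum_{1\le m<\min\{T,qK\}}\frac{\Phi(m)}m
\le d\log T\,\bigl(1+\log(qK)\bigr),
\end{equation*}
where the last step uses \eqref{eq:range}. This proves the first bound. The second follows from $d^*<2^{d+1}$.
\end{proof}

\section{Discussion}

Questions~\ref{q:proper} and~\ref{q:erm} both have positive answers. In the worst case over classes of dimension $d$, properness costs only a constant factor on an i.i.d.\ stream. The logarithmic penalty of \citet{BHMZ20} can be forced at any chosen sample size, but no single distribution forces it on our learner at a positive fraction of scales. Both of our learners are randomized, and we make no claim about their computational cost.

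For empirical risk minimizers we have not determined the exact rate. Theorem~\ref{thm:erm} exceeds $d\log T$ by a factor of order $\log(2dd^*\log T)$. We expect that this factor can be removed.

\begin{conjecture}\label{conj:erm}
Statement~\ref{st:main} is true with $f(d,T)=d\Log(T/d)$ and $\Alg$ an ERM.
\end{conjecture}

Remark~\ref{rem:density} suggests a stronger conjecture, in terms of information.

\begin{conjecture}\label{conj:info}
For some universal $c$, every class of finite VC dimension $d\ge1$ has an ERM $\Alg$ such that
\begin{equation*}
\sum_{n=1}^T\frac{\eCMI(\Alg_n)}n\le c\,d\Log(T/d)
\end{equation*}
for all $T\ge d$ and all realizable $\Dist$.
\end{conjecture}

By \eqref{eq:fast}, Conjecture~\ref{conj:info} implies Conjecture~\ref{conj:erm}. In view of Theorem~\ref{thm:proper}, a counterexample to Conjecture~\ref{conj:erm} would show that optimal proper prediction on noiseless streams sometimes requires training errors.

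\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{Assouad83}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier} 33(3):233--282, 1983.

\bibitem[Bousquet et~al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}, pages 582--609, 2020.

\bibitem[Catoni(2007)]{Catoni07}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Chase and Mehalel(2026)]{CM26}
Z.~Chase and I.~Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

\bibitem[Haghifam et~al.(2020)]{HDMR20}
M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy. On the information complexity of proper learners for VC classes in the realizable case. arXiv:2011.02970, 2020.

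\bibitem[Hanneke and Wang(2026)]{HW26}
S.~Hanneke and J.~Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

\bibitem[Haussler(1995)]{Haussler95}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A} 69(2):217--232, 1995.

\bibitem[Haussler et~al.(1994a)]{HKS94}
D.~Haussler, M.~Kearns, and R.~E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning} 14:83--113, 1994.

\bibitem[Haussler et~al.(1994b)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115(2):248--292, 1994.

\bibitem[Sauer(1972)]{Sauer72}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A} 13(1):145--147, 1972.

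\bibitem[Steinke and Zakynthinou(2020a)]{SZ20a}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Steinke and Zakynthinou(2020b)]{SZ20b}
T.~Steinke and L.~Zakynthinou. Open problem: Information complexity of VC learning. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Talagrand(2010)]{Talagrand10}
M.~Talagrand. Are many small sets explicitly small? In \emph{Symposium on Theory of Computing}, 2010.

\bibitem[Wu et~al.(2022)]{WHGS22}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.

\bibitem[Wu and Szpankowski(2026)]{WS26}
C.~Wu and W.~Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.

\end{thebibliography}

\end{document}
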